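\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sobs}{S_n^{\mathrm{obs}}}
\newcommand{\far}[1]{\overline{\Theta}_{#1}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\TV}{\operatorname{TV}}

\title{Neural Posterior Estimation from $p+1$ Random Sketches:\\
Sharp Conditions, Rates, and Simulation Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural posterior estimation (NPE) for a time series of length $n$ can be run on a sketch made of $k$ time-averaged random Fourier features. Wieck-Sosa and Shalizi proved posterior consistency for a $p$-dimensional parameter when $k\ge 2p+1$, temporal dependence decays like $j^{-\beta}$ in $L^q$ with $\beta q>p$, and a density estimator that is assumed consistent receives an unspecified number of simulations. We prove consistency at any fixed parameter when $k\ge p+1$ and $(2\beta-1)q\ge p$, and we show that neither inequality can be weakened. Under additional regularity, the same $p+1$ features give contraction at rate $n^{-1/2}$. We also remove the assumption on the estimator: a size-penalized ReLU network has these guarantees whenever the number of simulations grows faster than $n^p\log^2 n$. If a little noise is added to the sketches, this network is consistent for every simulation budget that tends to infinity.
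\end{abstract}

\section{Introduction}\label{sec:intro}

A time series $X^{\mathrm{obs}}_{1:n}$ with values in $\R^d$ is generated by a model whose parameter $\theta_0\in\Theta\subset\R^p$ is fixed and unknown. The model can be simulated, but its likelihood cannot be evaluated. NPE draws $B$ parameters from a reference density $\pi$, simulates one series for each, and fits the conditional density of the parameter given a summary $S_n$.

\citet{WS}, henceforth WS, take $S_n$ to be the time-average of $k$ random Fourier features. Their main result (their Theorem~2) is that the fitted posterior concentrates at $\theta_0$ if $k\ge 2p+1$. It requires temporal dependence to decay faster as $p$ grows, it assumes that the density estimator is consistent, and it gives neither a rate nor a simulation budget.

Our analysis centers on one quantity: the probability, in a single simulation, that a parameter far from $\theta_0$ produces a sketch close to the one expected under $\theta_0$. Making it small only requires the features to separate $\theta_0$ from the other parameters, which costs less than separating all pairs. We bound this probability with the optimal exponent. We then show that it controls a trained network in the same way as it controls the exact posterior. The results are as follows.
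\begin{enumerate}
\item For each fixed $\theta_0$, consistency holds almost surely with $k=p+1$ features (Theorem~\ref{thm:main}). With $p$ features it can fail almost surely (Theorem~\ref{thm:few}).
\item The dependence condition $\beta q>p$ can be replaced by $(2\beta-1)q\ge p$ (Theorem~\ref{thm:main}). This is the exact threshold: below it, the posterior can converge to the reference distribution (Theorem~\ref{thm:dep}).
\item At regular parameters, and under conditions given in Theorem~\ref{thm:main}(b), the contraction rate is $n^{-1/2}$, with no logarithmic factor.
\item These guarantees hold for a specified neural estimator with a polynomial budget. We do not assume that it approximates the exact posterior. With jittered sketches, it is consistent for any budget $B_n\to\infty$ (Theorem~\ref{thm:jitter}).
\end{enumerate}

\subsection{Related Work}

Table~\ref{tab:compare} compares our main theorem with that of WS, which is the closest earlier result. We use their framework, and we reuse their comparison of the true law with a local mixture.

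\begin{table}[h]
\centering
\caption{Guarantees at a fixed $\theta_0$ for NPE with random Fourier sketches.}
\label{tab:compare}
\small
\begin{tabular}{@{}lll@{}}
\toprule
 & WS, Theorem 2 & Theorem~\ref{thm:main} below\\
\midrule
Features & $k\ge 2p+1$ & $k\ge p+1$ (optimal)\\
Dependence, $q>2$ & $\beta>2$ and $\beta q>p$ & $(2\beta-1)q\ge p$ (optimal)\\
Estimator & assumed consistent & the same, or a penalized ReLU network\\
Budget & some sequence $B_n$ & any $B_n\gg n^p\log^2 n$ for the network\\
Rate & none & $n^{-1/2}$ under further regularity\\
\bottomrule
\end{tabular}
\end{table}

The count $2p+1$ comes from the identification results of \citet{WSest,WSid}. These rest on the finite witness theorem of \citet{Amir} and parallel a result of \citet{Sontag}. It is known in embedding theory that such counts can be halved when injectivity is needed only at typical points \citep{BGS,DymGortler}. Theorem~\ref{thm:id} applies that idea to Fourier sketches through a standard transversality argument.

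Posterior concentration given a summary with polynomial tails was studied by \citet{Marin} and \citet{FMRR}, who take the tail bound as an assumption. We derive it from the physical dependence measure of \citet{Wu}. For the rate we use approximation by finitely dependent sequences, as do \citet{LXW} and \citet{WuWu}. To reach the boundary case $(2\beta-1)q=p$ we combine blocking with the entropy method \citep{BLM}.

For neural estimators, the general concentration theorems of \citet{FKDW} and \citet{AIM} assume that the estimate is close to the exact posterior in Kullback--Leibler (KL) divergence. \citet{LiTang} obtain polynomial budgets for iid data, with the error averaged over the prior predictive distribution, and \citet{Zhai} give sufficient budgets for specified function classes. Those two papers aim to recover the posterior itself. We ask only for concentration, but at a fixed parameter and with no smoothness of the posterior. Our argument adapts an idea of \citet{Blasiok}: a minimizer of a size-regularized loss must be calibrated against small networks, since appending one would otherwise lower the loss. Adding noise to both observed and simulated summaries follows the noisy ABC of \citet{FP}.

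\section{Methods and Main Ideas}\label{sec:methods}

\textsc{Notation}: For a vector $x$, $\|x\|$ is the Euclidean norm and $|x|$ is the maximum norm. For a random vector $V$, $\|V\|_q=(\E\|V\|^q)^{1/q}$. We write $x_+=\max(x,0)$, $X_{a:b}=(X_a,\ldots,X_b)$, and $PF=\int F\,dP$. Total variation distance is $\TV$. The law of $X_{1:n}$ under $\theta$ is $P_{\theta,n}$, and $\pi$ denotes both the reference density and its distribution. Finally,
\[
\far{\epsilon}=\{\theta\in\Theta:|\theta-\theta_0|>\epsilon\}.
\]

\subsection{Random Fourier Features}

Fix a lag order $m\ge0$ and put $\bar d=(m+1)d$. The features \citep{RR} are
\[
\varphi_i(x)=\cos(\Omega_i\cdot x+\alpha_i),\qquad x\in\R^{\bar d},\quad i=1,\ldots,k,
\]
where all $\Omega_i\sim N(0,I_{\bar d})$ and $\alpha_i\sim U(-\pi,\pi)$ are independent. Write $\vartheta_i=(\Omega_i,\alpha_i)$ and $\varphi=(\varphi_1,\ldots,\varphi_k)$. The sketch of a series is
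\[
S_n=\frac1{n-m}\sum_{t=m+1}^n\varphi(X_{t-m:t})\in[-1,1]^k,
\]
and $\Sobs$ is the sketch of the observed series. The features are drawn once. All expectations are conditional on them, and ``with probability one'' refers to their draw.

Let $J_n$ be the joint law of $(\theta,S_n)$ when $\theta\sim\pi$ and $X_{1:n}\sim P_{\theta,n}$. Its second marginal is $M_n$. The \emph{exact posterior} $\Pi_n(\cdot\mid s)$ is the conditional law of $\theta$ given $S_n=s$ under $J_n$.

\subsection{Algorithm}

Fix a depth $L\ge2$. Let $\mathcal G_B$ be the set of functions $g:\Theta\times[-2,2]^k\to\R$ computed by feed-forward ReLU networks with $L$ hidden layers of any width, with all weights and biases in $[-B,B]$. The size $w(g)$ is the smallest number of nonzero weights and biases in such a network for $g$. Define
\begin{equation}\label{eq:objective}
f_g(\theta\mid s)=\frac{\pi(\theta)e^{g(\theta,s)}}{\int_\Theta\pi(\theta')e^{g(\theta',s)}d\theta'},
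\qquad
\mathcal L_B(g)=\frac1B\sum_{r=1}^B\log f_g(\theta^{(r)}\mid S^{(r)})-\lambda_B\,w(g),
\end{equation}
where $\lambda_B=B^{-1/2}\log B$. With $h=0$, Algorithm~\ref{alg} is the algorithm of WS for this class of densities, with the network size selected by a penalty.

\begin{algorithm}[h]
\caption{Size-Penalized NPE from Sketches}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} observed series, features $\varphi$, density $\pi$, budget $B$, jitter level $h\in[0,1]$
\STATE Draw $U^{(0)},\ldots,U^{(B)}$ independently and uniformly from $[-1,1]^k$
\FOR{$r=1$ \textbf{to} $B$}
\STATE Simulate $(\theta^{(r)},S_n^{(r)})\sim J_n$ and set $S^{(r)}=S_n^{(r)}+hU^{(r)}$
\ENDFOR
\STATE From these pairs, select $\hat g\in\mathcal G_B$ with $\mathcal L_B(\hat g)\ge\sup_{g\in\mathcal G_B}\mathcal L_B(g)-\lambda_B$
\STATE \textbf{Output:} the distribution with density $f_{\hat g}(\cdot\mid\Sobs+hU^{(0)})$
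\end{algorithmic}
\end{algorithm}

Any measurable selection of $\hat g$ is allowed. One exists, because the supremum is finite by \eqref{eq:upper} below and is approached along the countably many networks with rational parameters.

\section{Theory}\label{sec:theory}

We first describe the model class and then state the guarantees. All proofs are in the appendix.

\subsection{Noise Inputs}

The simulator is driven by iid random vectors $(\varepsilon_u)_{u\in\mathbb Z}$. Let $(\varepsilon_u^*)_{u\in\mathbb Z}$ be an independent copy. For a function $V$ of the inputs, $V^{\{u\}}$ denotes its value after $\varepsilon_u$ is replaced by $\varepsilon_u^*$. The observed series and the $B$ simulated series use independent input sequences.

\subsection{Assumptions}

Every assumption in this subsection is implied by those of WS. The first follows from their Assumptions~1--3.

\begin{assumption}\label{as:model}
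There are measurable maps $G_t^{(n)}$ such that $X_t=G_t^{(n)}(\varepsilon_t,\varepsilon_{t-1},\ldots;\theta)$, $t=1,\ldots,n$, under $\theta$. There are distributions $P_\theta$ on $\R^{\bar d}$ such that, for each bounded Lipschitz $\phi$,
\[
\sup_{\theta\in\Theta}\Big|\frac1{n-m}\sum_{t=m+1}^n\E_\theta\,\phi(X_{t-m:t})-P_\theta\phi\Big|\to0 .
\]
\end{assumption}

Put $\Phi(\theta)=P_\theta\varphi$ and $b_n=\sup_\theta|\E_\theta S_n-\Phi(\theta)|$, so that $b_n\to0$. Let $\psi_\theta$ be the characteristic function of $P_\theta$. The next condition is Assumption~4 of WS.

\begin{assumption}\label{as:analytic}
$\Theta$ is a product of $p$ compact intervals of positive length, and $\theta\mapsto P_\theta$ is injective. The real and imaginary parts of $(\theta,\omega)\mapsto\psi_\theta(\omega)$ extend real analytically to $O\times\R^{\bar d}$ for some open $O\supset\Theta$.
\end{assumption}

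We say that the features \emph{identify} $\theta_0$ if $\Phi(\theta)\ne\Phi(\theta_0)$ for all $\theta\in\Theta\setminus\{\theta_0\}$. We call $\theta_0$ \emph{regular} if the $p$ functions $\omega\mapsto\partial_{\theta_j}\psi_\theta(\omega)|_{\theta=\theta_0}$ are linearly independent over $\R$.

\begin{theorem}\label{thm:id}
Let Assumption~\ref{as:analytic} hold and let $k\ge p+1$.
\begin{enumerate}
\item[(a)] Each fixed $\theta_0\in\Theta$ is identified with probability one. If $\theta_0$ is regular, then with probability one there is $c_0>0$ such that
\begin{equation}\label{eq:lower}
|\Phi(\theta)-\Phi(\theta_0)|\ge c_0|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta.
\end{equation}
\item[(b)] With probability one, the set of unidentified parameters has Hausdorff dimension at most $2p-k$ if $k\le2p$, and is empty if $k\ge2p+1$.
\item[(c)] Lebesgue-almost every $\theta_0\in\Theta$ is regular.
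\end{enumerate}
\end{theorem}

The case $k\ge2p+1$ of part (b) is Theorem~1 of WS. Next comes the dependence condition. It weakens their Assumption~6, which also requires $\beta>2$, $\beta q>p$, and a moment bound.

\begin{assumption}\label{as:dep}
There are $\Psi>0$, $q>2$ and $\beta>1/2$ such that, for all $\theta\in\Theta$, $1\le t\le n$ and $j\ge0$,
\[
\|X_t-X_t^{\{t-j\}}\|_q\le\Psi\max(j,1)^{-\beta}.
\]
\end{assumption}

Throughout, we write
\[
\kappa=(2\beta-1)q .
\]
The last two conditions are taken from Assumptions~7 and~8 of WS.

\begin{assumption}\label{as:prior}
The density $\pi$ is positive and continuous on $\Theta$.
\end{assumption}

\begin{assumption}\label{as:kl}
There are $C,\delta>0$ such that $D_{\mathrm{KL}}(P_{\theta_0,n}\,\|\,P_{\theta,n})\le Cn\|\theta-\theta_0\|^2$ for all $n$ and all $\theta\in\Theta$ with $\|\theta-\theta_0\|\le\delta$.
\end{assumption}

\subsection{Results}

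The main theorem covers three choices of the distribution $\hat\Pi_n$ reported for the observed data.
\begin{enumerate}
\item[(E1)] The exact posterior $\Pi_n(\cdot\mid\Sobs)$.
\item[(E2)] Any estimate with $\E\TV(\hat\Pi_n,\Pi_n(\cdot\mid\Sobs))\to0$. Assumption~9 of WS says that this expectation vanishes as $B\to\infty$ for each fixed $n$. So (E2) includes their estimator, for a sufficiently fast sequence $B_n$.
\item[(E3)] The output of Algorithm~\ref{alg} with $h=0$ and any budget such that $B_n/(n^p\log^2n)\to\infty$.
\end{enumerate}
Expectations are over the observed series, drawn from $P_{\theta_0,n}$, and over all randomness in the estimate.

\begin{theorem}\label{thm:main}
Fix $\theta_0\in\Theta$ and $k\ge p+1$. Let Assumptions~\ref{as:model}--\ref{as:kl} hold, and let $\hat\Pi_n$ be any of (E1)--(E3). The following statements hold with probability one.
\begin{enumerate}
\item[(a)] If $(2\beta-1)q\ge p$, then $\E\,\hat\Pi_n(\far{\epsilon})\to0$ for every $\epsilon>0$.
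\item[(b)] If $(2\beta-1)q>p$, $\beta>1$, $\theta_0$ is regular and $b_n=O(n^{-1/2})$, then for every $K_n\to\infty$,
\[
\E\,\hat\Pi_n\big(\far{K_n/\sqrt n}\big)\to0 .
\]
\end{enumerate}
More precisely, (a) holds for every draw that identifies $\theta_0$, and (b) holds for every draw that satisfies \eqref{eq:lower}.
\end{theorem}

Part (a) contains Theorem~2 of WS, since their conditions give $\kappa>\beta q>p$ and an injective $\Phi$. For $p+1\le k\le2p$, the null set of bad draws depends on $\theta_0$. By Theorem~\ref{thm:id}(b), a single draw still serves all parameters outside a set of dimension at most $2p-k<p$, and Theorem~\ref{thm:exc} shows that this bound is attained. In part (b), the bias condition is automatic when $X_{1:n}$ is a segment of a fixed stationary process, because then $b_n=0$.

With jitter, we can drop the KL condition, the link between $(\beta,q)$ and $p$, and the link between $B_n$ and $n$.

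\begin{theorem}\label{thm:jitter}
Fix $\theta_0\in\Theta$ and $k\ge p+1$, and let Assumptions~\ref{as:model}--\ref{as:prior} hold. Let $B_n\to\infty$ arbitrarily slowly. Choose $h_n\to0$ such that $b_n=o(h_n)$ and $h_n\ge1/\log\min(n,B_n)$ for large $n$. Then, with probability one, the output $\hat\Pi_n$ of Algorithm~\ref{alg} with $B=B_n$ and $h=h_n$ satisfies $\E\,\hat\Pi_n(\far{\epsilon})\to0$ for every $\epsilon>0$.
\end{theorem}

Such a sequence $h_n$ always exists. If $b_n=o(1/\log n)$, one may take $h_n=1/\log\min(n,B_n)$. The Wasserstein corollary of WS carries over to both settings.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}(a) or Theorem~\ref{thm:jitter}, $\E\,W_1(\hat\Pi_n,\delta_{\theta_0})\to0$ with probability one. If the full-data posterior $\Pi_n^X$ satisfies $\E\,\Pi_n^X(\far\epsilon)\to0$ for all $\epsilon>0$, then also $\E\,W_1(\hat\Pi_n,\Pi_n^X)\to0$.
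\end{corollary}

\section{Examples}\label{sec:examples}

Three data generating processes (DGPs) show that the conditions for consistency are sharp. In each, $m=0$, $\pi$ is uniform, and the $\xi_t$ are iid standard Gaussian vectors.

\paragraph{DGP 1: Location on a Dented Sphere.}
Let $\Theta=[-R,R]^p$ with $R\ge2$, and let $X_t=\mu(\theta)+\xi_t\in\R^{p+1}$, where
\[
\mu(\theta)=\big(x,\;z+2\|x\|^2\big),\qquad
x=\frac{2\theta}{\|\theta\|^2+1},\qquad z=\frac{\|\theta\|^2-1}{\|\theta\|^2+1}.
\]

\begin{theorem}\label{thm:few}
DGP~1 satisfies Assumptions~\ref{as:model}--\ref{as:kl} for all $\beta$, $q$ and $\theta_0$. Let $k\le p$, and let $\theta_0$ be an interior point of $\Theta$ with $\|\theta_0\|>\sqrt3$. With probability one there are $\epsilon,c>0$ such that $\E\,\Pi_n(\far\epsilon\mid\Sobs)\ge c$ for all $n$.
\end{theorem}

\paragraph{DGP 2: Location with a Stable Crossing.}
Let $p+1\le k\le2p$ and $\Theta=[-1,1]^p$, and fix interior points $\theta_1\ne\theta_2$. By Hermite interpolation, choose a polynomial map $H_0:\R^p\to\R^k$ with $H_0(\theta_1)=H_0(\theta_2)$ whose derivatives at $\theta_1$ and $\theta_2$ are the inclusions onto the first $p$ and the last $p$ coordinates. Let $X_t=\mu(\theta)+\xi_t\in\R^{k+p}$ with $\mu(\theta)=(H_0(\theta),\theta)$.

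\begin{theorem}\label{thm:exc}
DGP~2 satisfies Assumptions~\ref{as:model}--\ref{as:kl} for all $\beta$, $q$ and $\theta_0$. With positive probability over the $k$ features, every procedure that uses the observed series only through $\Sobs$ is inconsistent on a nonempty set of parameters of Hausdorff dimension at least $2p-k$.
\end{theorem}

\paragraph{DGP 3: Rare Loss of Signal.}
Let $q>2$ and $\beta>1/2$ satisfy $\kappa<p$, and fix $\gamma\in(\kappa,p)$. Let $\Theta=[-1,1]^p$ and $\varepsilon_u=(\zeta_u,\xi_u)\sim N(0,I_{1+p})$. Put
\[
\bar\zeta=n^{-1/2}\sum_{u=1-n}^{0}\zeta_u,\qquad
Z=\min\Big\{1,\big(\sqrt{\gamma\log n}-\bar\zeta\big)_+\Big\},\qquad
X_t=Z\theta+\xi_t .
\]
The simulator depends on $n$, which both Assumption~\ref{as:model} and WS allow.

\begin{theorem}\label{thm:dep}
DGP~3 satisfies Assumptions~\ref{as:model}--\ref{as:kl} with the given $\beta$ and $q$, for all $\theta_0$. At $\theta_0=0$, for every $k\ge p+1$ and with probability one,
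\[
\E\TV\big(\Pi_n(\cdot\mid\Sobs),\,\pi\big)\to0 .
\]
\end{theorem}

\paragraph{Interpretation of Results.}
Fix $p$, $k$, $q>2$ and $\beta>1/2$. Theorems~\ref{thm:main}, \ref{thm:few} and~\ref{thm:dep} show that the exact posterior is almost surely consistent for every model and every $\theta_0$ satisfying Assumptions~\ref{as:model}--\ref{as:kl} \emph{if and only if}
\[
k\ge p+1\qquad\text{and}\qquad(2\beta-1)q\ge p .
\]
The same is then true of every estimate of type (E2). The two failures have different causes. In DGP~1 the sketch has lost the information, so no estimator can repair it. In DGP~3 the jittered network of Theorem~\ref{thm:jitter} is consistent although the exact posterior is not.

\section{Conclusion and Future Work}

Within the framework of WS, we have determined how many random Fourier sketches, and how fast a decay of dependence, posterior consistency requires. We have also given a parametric rate, and an explicit budget for a specified neural estimator.

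Several questions remain. First, we do not know whether the budget $n^p\log^2n$ can be lowered without jitter. Second, our guarantee concerns near-maximizers of \eqref{eq:objective} and does not analyze gradient descent. The proof compares $\hat g$ with only two other networks, which may help in such an analysis. Third, concentration does not imply that credible sets have correct coverage, and we make no claim about coverage.

\appendix

\section{Preliminaries}

Constants $C,c>0$ may change from line to line. They never depend on $n$, on $B$, or on the running parameter $\theta$. Since $\Theta$ is a box and $\pi$ is bounded below,
\begin{equation}\label{eq:mass}
\pi\{\theta'\in\Theta:|\theta'-\theta|\le r\}\ge cr^p\qquad\text{for all }\theta\in\Theta,\ 0<r\le1 .
\end{equation}

\subsection{Common Zeros of Random Analytic Functions}

\begin{lemma}\label{lem:sard}
Let $\mathcal X\subset\R^N$ be open and let $F:\mathcal X\times\R^{\bar d+1}\to\R$ be real analytic. With probability one, the set
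\[
\{x\in\mathcal X:\ F(x,\cdot)\not\equiv0,\ F(x,\vartheta_i)=0\text{ for }i=1,\ldots,k\}
\]
is empty if $k>N$, and lies in a countable union of $(N-k)$-dimensional submanifolds if $k\le N$.
\end{lemma}

\begin{proof}
A nonzero analytic function on $\R^{\bar d+1}$ vanishes to finite order at each of its zeros. So, for $x$ in the set, there are multi-indices $\nu=(\nu_1,\ldots,\nu_k)$ with
\[
\partial_\vartheta^{\nu_i}F(x,\vartheta_i)=0,\qquad\nabla_\vartheta\partial_\vartheta^{\nu_i}F(x,\vartheta_i)\ne0,\qquad i=1,\ldots,k .
\]
For fixed $\nu$, let $\mathcal N_\nu$ be the set of all $(x,\vartheta_1,\ldots,\vartheta_k)$ satisfying these conditions. The $i$-th equation does not involve $\vartheta_j$ for $j\ne i$. The gradients of the $k$ equations are therefore independent, and $\mathcal N_\nu$ is a smooth submanifold of codimension $k$.

By Sard's theorem, Lebesgue-almost every $(\vartheta_1,\ldots,\vartheta_k)$ is a regular value of the projection that forgets $x$, on each of the countably many $\mathcal N_\nu$. The fiber over a regular value is empty or a manifold of dimension $N-k$, so it is empty if $k>N$. The law of $(\vartheta_1,\ldots,\vartheta_k)$ is absolutely continuous, which completes the proof.
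\end{proof}

\subsection{Deviations of the Sketch}

For $I\subset\mathbb Z$, let $\E_I$ denote integration over the inputs $(\varepsilon_u)_{u\in I}$ with the others held fixed. The inequalities of Burkholder and Minkowski give, for real martingale differences $D_j$,
\begin{equation}\label{eq:burk}
\Big\|\sum_jD_j\Big\|_q^2\le C_q\sum_j\|D_j\|_q^2 .
\end{equation}
Let $V$ be a bounded real function of the inputs. Start from the inputs outside $I$ and reveal those in $I$ one at a time. The martingale difference obtained on revealing $\varepsilon_u$ is a conditional expectation of $V-V^{\{u\}}$. Hence
\begin{equation}\label{eq:es}
\|V-\E_IV\|_q^2\le C_q\sum_{u\in I}\|V-V^{\{u\}}\|_q^2 .
\end{equation}
The next lemma improves this by a logarithm on rare events. That logarithm is what settles the case $\kappa=p$.

\begin{lemma}\label{lem:rare}
Let $R$ be a function of the inputs with $|R|\le4$ and $\E_IR=0$. Put $\delta_u=\|R-R^{\{u\}}\|_q$, and suppose that $\sum_{u\in I}\delta_u^2\le\sigma^2$ with $0<\sigma\le1/2$. Let $A$ be an event determined by $(\varepsilon_u)_{u\in I}$ with $\PP(A)\le\eta$, where $0<\eta<1$. Then
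\[
\E\big[\one_A|R|^q\big]\le\frac{C_q}{\log(1/\eta)}\Big(\sigma^q+\log(1/\sigma)\sum_{u\in I}\delta_u^q\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:es}, $\|R\|_q\le C_q\sigma$. Put $F=|R|^q+\sigma^q$ and $\Ent_IF=\E_I[F\log F]-\E_IF\,\log\E_IF$. We use the duality formula and the subadditivity of entropy \citep[Chapter~4]{BLM}. For bounded $Y$, they state that
\[
\E_I[FY]\le\Ent_IF+\E_IF\cdot\log\E_Ie^Y,\qquad
\E\Ent_IF\le\sum_{u\in I}\E\Ent_{\{u\}}F .
\]
Subadditivity is usually stated for finite $I$. It extends to infinite $I$ because $F$ is bounded and $\E_{I'}F\to\E_IF$ in $L^2$ as finite sets $I'$ increase to $I$.

Take $Y=\log(1/\eta)\one_A$, so that $\E_Ie^Y\le2$. Then
\begin{equation}\label{eq:dual}
\log(1/\eta)\,\E\big[\one_A|R|^q\big]\le\sum_{u\in I}\E\Ent_{\{u\}}F+C_q\sigma^q .
\end{equation}
Jensen's inequality gives $\log\E_{\{u\}}F\ge\E_{\{u\}}\log F$, and therefore
\[
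\E\Ent_{\{u\}}F\le\tfrac12\,\E\big[(F-F^{\{u\}})(\log F-\log F^{\{u\}})\big].
\]
For $0\le y<x\le4$ we have
\[
(x^q-y^q)\log\frac{x^q+\sigma^q}{y^q+\sigma^q}
\le2q^2x^{q-2}(x-y)^2+2^q(x-y)^q\log(1+4^q/\sigma^q).
\]
Indeed, if $y\ge x/2$, then $x^q-y^q\le qx^{q-1}(x-y)$ and the logarithm on the left is at most $q\log(x/y)\le2q(x-y)/x$. If $y<x/2$, then $x^q\le2^q(x-y)^q$.

Apply this with $x$ and $y$ the larger and the smaller of $|R|$ and $|R^{\{u\}}|$. H\"older's inequality gives
\[
\E\Ent_{\{u\}}F\le C_q\big(\sigma^{q-2}\delta_u^2+\log(1/\sigma)\,\delta_u^q\big).
\]
Summing over $u\in I$ in \eqref{eq:dual} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:tail}
Let Assumptions~\ref{as:model} and~\ref{as:dep} hold, fix the features, and put $\beta_0=\min(\beta,3/4)-1/2>0$. Uniformly in $\theta\in\Theta$ and for all large $n$:
\begin{enumerate}
\item[(a)] $\|S_n-\E_\theta S_n\|_q\le Cn^{-\beta_0}$.
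\item[(b)] For each $a>0$, $P_{\theta,n}(|S_n-\E_\theta S_n|>a)\le C_a\,n^{-\kappa/2}/\log n$.
\item[(c)] If $\beta>1$ and $0<r<\kappa$, then $P_{\theta,n}(\sqrt n\,|S_n-\E_\theta S_n|>x)\le C_rx^{-r}$ for all $x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat one feature, so take $k=1$. Put $Y_t=\varphi(X_{t-m:t})$ and $N=n-m$. Then $|Y_t|\le1$, and $Y_t$ does not depend on $\varepsilon_u$ for $u>t$. Since $\varphi$ is Lipschitz, Assumption~\ref{as:dep} gives
\begin{equation}\label{eq:Ydep}
\|Y_t-Y_t^{\{u\}}\|_q\le C(1+t-u)^{-\beta},\qquad u\le t .
\end{equation}

\emph{Part (a).} Let $V$ be the average of $Y_t-\E Y_t$ over a block $\{t_0,\ldots,t_0+\ell-1\}$, and put $\beta'=\min(\beta,3/4)$. For the $2\ell$ indices $t_0-\ell\le u<t_0+\ell$, \eqref{eq:Ydep} gives
\[
\|V-V^{\{u\}}\|_q\le C\ell^{-1}\sum_{j=1}^{\ell}j^{-\beta'}\le C\ell^{-\beta'} .
\]
For $u<t_0-\ell$ it gives the bound $C(t_0-u)^{-\beta'}$. The squares of these bounds sum to at most $C\ell^{1-2\beta'}$. By \eqref{eq:es} with $I=\mathbb Z$,
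\begin{equation}\label{eq:block}
\|V\|_q\le C\ell^{-\beta_0}.
\end{equation}
Now take $\ell=N$.

\emph{Part (b).} Fix integers $\nu$ and $K$ with $q\beta_0\nu>\kappa/2$ and $K\ge8(2\nu+1)/a$. Split $\{m+1,\ldots,n\}$ into consecutive blocks $\mathcal T_1,\ldots,\mathcal T_K$ whose lengths differ by at most one. For large $n$ the lengths lie between $N/(2K)$ and $2N/K$. Let $V_i$ be the centered average over $\mathcal T_i$, so that $|V_i|\le2$. Call block $i$ \emph{bad} if $|V_i|>a/2$. Then
\[
|S_n-\E S_n|\le\frac a2+\frac4K\,\#\{\text{bad blocks}\}.
\]
If $|S_n-\E S_n|>a$, there are thus at least $2\nu+1$ bad blocks. Taking every second one gives bad blocks $i_0<i_1<\cdots<i_\nu$ whose indices differ by at least two. The number of such tuples does not depend on $n$. It therefore suffices to bound the probability that one fixed tuple is bad.

For $i\in\{i_1,\ldots,i_\nu\}$, define
\[
I_i=\{u\in\mathbb Z:u<\min\mathcal T_{i-1}\},\qquad\bar V_i=\E_{I_i}V_i,\qquad R_i=V_i-\bar V_i ,
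\]
and let $A=\{|V_{i_0}|>a/2\}$. If the tuple is bad, then either $|\bar V_i|>a/4$ for all $\nu$ of these indices, or $A$ occurs and $|R_i|>a/4$ for one of them.

The variable $\bar V_i$ depends only on the inputs indexed by $\mathcal T_{i-1}\cup\mathcal T_i$. These $\nu$ index sets are disjoint, so the $\bar V_i$ are independent. Also $\|\bar V_i\|_q\le\|V_i\|_q\le Cn^{-\beta_0}$ by \eqref{eq:block}. The first alternative therefore has probability at most $Cn^{-q\beta_0\nu}=o(n^{-\kappa/2}/\log n)$.

For the second alternative, $A$ is determined by the inputs indexed by $I_i$, because $i_0\le i-2$. By \eqref{eq:block}, $\PP(A)\le\eta:=Cn^{-q\beta_0}$. For $u\in I_i$ we have $R_i-R_i^{\{u\}}=V_i-V_i^{\{u\}}$ and $\min\mathcal T_i-u\ge N/(2K)$. So \eqref{eq:Ydep} gives $\delta_u:=\|R_i-R_i^{\{u\}}\|_q\le C(\min\mathcal T_i-u)^{-\beta}$, and
\[
\sum_{u\in I_i}\delta_u^2\le\sigma^2:=Cn^{1-2\beta},\qquad
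\sum_{u\in I_i}\delta_u^q\le Cn^{1-q\beta}=Cn^{-\kappa/2}\,n^{1-q/2}.
\]
Here $\sigma^q=Cn^{-\kappa/2}$, and $n^{1-q/2}\log n\to0$ because $q>2$. Lemma~\ref{lem:rare} and Markov's inequality give
\[
\PP(A,\ |R_i|>a/4)\le Cn^{-\kappa/2}/\log n .
\]

\emph{Part (c).} Put $Y_t^{[j]}=\E[Y_t\mid\varepsilon_{t-j+1},\ldots,\varepsilon_t]$. For an integer $\ell\ge1$,
\[
Y_t-Y_t^{[\ell]}=\sum_{j\ge\ell}D_{t,j},\qquad
D_{t,j}=Y_t^{[j+1]}-Y_t^{[j]}=\E\big[Y_t-Y_t^{\{t-j\}}\mid\varepsilon_{t-j},\ldots,\varepsilon_t\big].
\]
For fixed $j$ and decreasing $t$, the $D_{t,j}$ are martingale differences with respect to the $\sigma$-fields generated by $(\varepsilon_u)_{u\ge t-j}$. By \eqref{eq:burk}, \eqref{eq:Ydep} and $\beta>1$,
\[
\Big\|\sum_t(Y_t-Y_t^{[\ell]})\Big\|_q\le C\sqrt N\sum_{j\ge\ell}j^{-\beta}\le C\sqrt N\,\ell^{1-\beta}.
\]
Within one residue class of $t$ modulo $\ell$, the $Y_t^{[\ell]}$ are independent and lie in $[-1,1]$. By Hoeffding's lemma, the centered sum over a class of size $N_i$ is sub-Gaussian with variance factor $N_i$. By H\"older's inequality, the full centered sum is sub-Gaussian with variance factor $(\sum_i\sqrt{N_i})^2\le\ell N$. Hence
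\[
\PP\big(\sqrt N\,|S_n-\E S_n|>x\big)\le2e^{-x^2/(8\ell)}+C\ell^{-q(\beta-1)}x^{-q}.
\]
For $x\ge1$, take $\ell=\lceil x^{2-\eta}\rceil$ with $\eta\in(0,1)$. The right side is at most $2e^{-x^\eta/16}+Cx^{-\kappa+\eta q(\beta-1)}$, which is at most $C_rx^{-r}$ for small enough $\eta$. For $x<1$ the bound is trivial. Replacing $N$ by $n$ changes only the constant.
\end{proof}

\subsection{A Mass Inequality for the Trained Network}

For the exact posterior, the next inequality holds with constant one and no remainder, by the definition of a conditional law. The lemma shows that the trained network satisfies it too, whatever the joint law.

\begin{lemma}\label{lem:net}
Let $J$ be any distribution on $\Theta\times[-2,2]^k$, with second marginal $M$. Let $\hat g$ be selected as in Algorithm~\ref{alg} from $B$ iid draws from $J$. There are $C$ and $B_0$, depending only on $\Theta,\pi,k,L$, such that for all $B\ge B_0$, $\theta_0\in\Theta$, $s_0\in[-1,1]^k$ and $\epsilon,\rho\ge B^{-1/2}$,
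\[
\E\int_{|s-s_0|\le\rho}\int_{\far{2\epsilon}}f_{\hat g}(\theta\mid s)\,d\theta\,M(ds)
\le4J\big(|\theta-\theta_0|>\epsilon,\ |s-s_0|\le2\rho\big)+C\lambda_B .
\]
\end{lemma}

\begin{proof}
Let $\hat J$ and $\hat M$ be the empirical versions of $J$ and $M$.

\emph{Step 1: the fitted network is small.} A network of size $W\ge1$ is Lipschitz in the maximum norm with constant $(WB)^{L+1}$. Restrict the integral in \eqref{eq:objective} to $|\theta'-\theta|\le(WB)^{-L-1}$, where $g(\theta',s)\ge g(\theta,s)-1$, and use \eqref{eq:mass}. This gives, for $B\ge2$,
\begin{equation}\label{eq:upper}
\log\big(f_g(\theta\mid s)/\pi(\theta)\big)\le C\log(WB).
\end{equation}
The zero network has size $0$ and $f_0=\pi$. From $\mathcal L_B(\hat g)\ge\mathcal L_B(0)-\lambda_B$ we get $\lambda_B(w(\hat g)-1)\le C\log(w(\hat g)B)$, unless $w(\hat g)=0$. For $x=w(\hat g)/\sqrt B$ this implies $x\le C(1+(\log x)_+)$, so $x$ is bounded. Thus $w(\hat g)\le W:=\lceil C\sqrt B\rceil$ for every sample.

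\emph{Step 2: a small correction cannot improve the fit.} Define
\[
a(\theta)=\sum_{j=1}^p\Big(\frac{|\theta_j-\theta_{0,j}|}{\epsilon}-1\Big)_+,\qquad
v(s)=\sum_{i=1}^k\Big(\frac{|s_i-s_{0,i}|}{\rho}-1\Big)_+,
\]
and $T=(1-v)_+-(1-v-a)_+=\min\{a,(1-v)_+\}$. Then
\begin{equation}\label{eq:sandwich}
\one\{|\theta-\theta_0|>2\epsilon,\ |s-s_0|\le\rho\}\le T(\theta,s)\le\one\{|\theta-\theta_0|>\epsilon,\ |s-s_0|\le2\rho\}.
\end{equation}
Since $(|x|-1)_+=(x-1)_++(-x-1)_+$, the function $T$ is a ReLU network with two hidden layers. Its parameters are $O(\sqrt B)$, so they lie in $[-B,B]$ for large $B$. Its two second-layer units are nonnegative and can be passed unchanged through further layers. Running it in parallel with $g$ shows that $g-T\in\mathcal G_B$ and $w(g-T)\le w(g)+w_0$ for all $g\in\mathcal G_B$, where $w_0$ depends only on $p,k,L$.

Put $F_g(s)=\int T(\theta,s)f_g(\theta\mid s)\,d\theta\in[0,1]$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
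\[
\log\frac{f_{g-T}(\theta\mid s)}{f_g(\theta\mid s)}
=-T(\theta,s)-\log\int e^{-T(\theta',s)}f_g(\theta'\mid s)\,d\theta'
\ge-T(\theta,s)+\tfrac12F_g(s).
\]
Average this over the sample with $g=\hat g$, and use $\mathcal L_B(\hat g-T)\le\mathcal L_B(\hat g)+\lambda_B$. We obtain
\begin{equation}\label{eq:emp}
\hat MF_{\hat g}\le2\hat JT+2(w_0+1)\lambda_B .
\end{equation}

\emph{Step 3: from the sample to the population.} In a network of size at most $W$, delete the hidden units with no nonzero outgoing weight. At most $W$ units remain in each layer, so there are at most $CW^2$ possible positions for parameters. The inputs to the $l$-th affine map are bounded by $C(WB)^{l-1}$. By induction over layers, rounding all parameters toward zero to a grid of mesh $\delta$ changes the output by at most $C\delta(WB)^{L+1}$.

Choose $\delta$ so that this error equals $1/B$. We get a deterministic finite set $\mathcal G'$ that approximates every network of size at most $W$ uniformly within $1/B$, with
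\[
\log\#\mathcal G'\le W\log\big(CW^2(2B/\delta+1)\big)\le C\sqrt B\log B=CB\lambda_B .
\]
If $\sup|g-g'|\le1/B$, then $f_g/f_{g'}\in[e^{-2/B},e^{2/B}]$, so $\sup|F_g-F_{g'}|\le C/B$.

For a fixed $F$ with values in $[0,1]$ we have $Me^{-F}\le1-MF/2\le e^{-MF/2}$. Hence $\E\exp\{B(MF/2-\hat MF)\}\le1$, and Jensen's inequality gives
\[
\E\max_{g\in\mathcal G'}\big(\tfrac12MF_g-\hat MF_g\big)\le B^{-1}\log\#\mathcal G'\le C\lambda_B .
\]
With Step~1 and \eqref{eq:emp}, this yields
\[
\E\,MF_{\hat g}\le2\,\E\,\hat MF_{\hat g}+C\lambda_B\le4JT+C\lambda_B .
\]
The lemma now follows from \eqref{eq:sandwich}.
\end{proof}

\section{Proof of Theorem~\ref{thm:id}}

Let $\phi(\theta,(\omega,\alpha))=\operatorname{Re}(e^{\mathrm i\alpha}\psi_\theta(\omega))$. This function is analytic on $O\times\R^{\bar d+1}$, and $\Phi_i(\theta)=\phi(\theta,\vartheta_i)$. Characteristic functions determine distributions, so $\phi(\theta,\cdot)\not\equiv\phi(\theta',\cdot)$ for distinct $\theta,\theta'\in\Theta$.

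\paragraph{Part (a).} Apply Lemma~\ref{lem:sard} to $F(\theta,\cdot)=\phi(\theta,\cdot)-\phi(\theta_0,\cdot)$, with $N=p<k$. This shows that $\theta_0$ is identified with probability one.

If $\theta_0$ is regular, then $F(v,\cdot)=v\cdot\nabla_\theta\phi(\theta_0,\cdot)$ is not identically zero for any $v\in\R^p\setminus\{0\}$. Lemma~\ref{lem:sard}, again with $N=p$, shows that the derivative $D\Phi(\theta_0)$ is injective with probability one. Taylor's formula then gives \eqref{eq:lower} near $\theta_0$. Identification, continuity and compactness give it on the rest of $\Theta$.

\paragraph{Part (b).} Apply Lemma~\ref{lem:sard} to $F((\theta,\theta'),\cdot)=\phi(\theta,\cdot)-\phi(\theta',\cdot)$, with $N=2p$. The unidentified parameters lie in the projection of the resulting set onto its first factor. A projection does not increase Hausdorff dimension.

\paragraph{Part (c).} By (b), some draw of $2p+1$ features has an injective $\Phi$. The maximal rank of $D\Phi$ on the interior of $\Theta$ is attained on an open set. By the constant rank theorem and injectivity, this rank is $p$. Some $p\times p$ minor of $D\Phi$ is therefore a nonzero analytic function on the connected interior, and so it is nonzero almost everywhere. Wherever it is nonzero, $v\cdot\nabla_\theta\psi_\theta\equiv0$ implies $D\Phi(\theta)v=0$ and hence $v=0$. \qed

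\section{Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:id}(a), it suffices to prove the last sentence of the theorem. Case (E2) follows at once from (E1), so we treat (E1) and (E3). Put $s_0=\Phi(\theta_0)$, and let $P^S_{\theta,n}$ be the law of $S_n$ under $\theta$. There are four steps.

\paragraph{Step 1: change of measure.} We claim that, for measurable $F_n:\R^k\to[0,1]$,
\begin{equation}\label{eq:change}
M_nF_n=o(n^{-p/2})\quad\Longrightarrow\quad P^S_{\theta_0,n}F_n\to0 .
\end{equation}
As in WS, let $Q_n$ be the mixture of the $P^S_{\theta,n}$ under $\pi$ conditioned on $|\theta-\theta_0|\le n^{-1/2}$. By \eqref{eq:mass}, $M_n\ge cn^{-p/2}Q_n$. Convexity of the KL divergence, the data processing inequality and Assumption~\ref{as:kl} give $D_{\mathrm{KL}}(P^S_{\theta_0,n}\|Q_n)\le C$ for large $n$. In particular $P^S_{\theta_0,n}\ll M_n$, so the choice of version of $\Pi_n$ is immaterial. For $t>0$, the variational formula for the KL divergence and the bound $e^{tF_n}\le1+e^tF_n$ give
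\[
t\,P^S_{\theta_0,n}F_n\le C+\log Q_ne^{tF_n}\le C+Ce^tn^{p/2}M_nF_n .
\]
Divide by $t$, let $n\to\infty$, and then let $t\to\infty$. This proves \eqref{eq:change}.

\paragraph{Step 2: reduction.} Suppose that $\epsilon_n,\rho_n\ge n^{-1/2}$ for large $n$, and that
\begin{equation}\label{eq:two}
P_{\theta_0,n}(|S_n-s_0|>\rho_n)\to0,\qquad
\Lambda_n:=J_n\big(|\theta-\theta_0|>\epsilon_n,\ |s-s_0|\le2\rho_n\big)=o(n^{-p/2}).
\end{equation}
We show that $\E\,\hat\Pi_n(\far{2\epsilon_n})\to0$. Set $F_n(s)=0$ for $|s-s_0|>\rho_n$. For other $s$, set
\[
F_n(s)=\Pi_n(\far{2\epsilon_n}\mid s)\ \text{ in case (E1)},\qquad
F_n(s)=\E\int_{\far{2\epsilon_n}}f_{\hat g}(\theta\mid s)\,d\theta\ \text{ in case (E3)}.
\]
The simulations are independent of the observed series, so
\begin{equation}\label{eq:split}
\E\,\hat\Pi_n(\far{2\epsilon_n})\le P_{\theta_0,n}(|S_n-s_0|>\rho_n)+P^S_{\theta_0,n}F_n .
\end{equation}
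In case (E1), $M_nF_n\le\Lambda_n$. In case (E3), we have $B_n\ge n$ eventually, so Lemma~\ref{lem:net} gives $M_nF_n\le4\Lambda_n+C\lambda_{B_n}$. Writing $B_n=x_nn^p\log^2n$ with $x_n\to\infty$, we find
\[
n^{p/2}\lambda_{B_n}\le\frac{\log x_n+C\log n}{\sqrt{x_n}\,\log n}\to0 .
\]
In both cases \eqref{eq:change} applies, and the right side of \eqref{eq:split} tends to zero.

\paragraph{Step 3: part (a).} Fix $\epsilon>0$. Since $\theta_0$ is identified, $\Phi$ is continuous and $\Theta$ is compact, there is $\rho>0$ with $|\Phi(\theta)-s_0|\ge4\rho$ on $\far\epsilon$. Take $\epsilon_n=\epsilon$ and $\rho_n=\rho$.

The first condition in \eqref{eq:two} follows from Lemma~\ref{lem:tail}(a) and $b_n\to0$. For the second, let $n$ be so large that $b_n<\rho$. If $\theta\in\far\epsilon$ and $|S_n-s_0|\le2\rho$, then $|S_n-\E_\theta S_n|>\rho$. By Lemma~\ref{lem:tail}(b) and $\kappa\ge p$,
\[
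\Lambda_n\le Cn^{-\kappa/2}/\log n=o(n^{-p/2}).
\]
As $\epsilon$ is arbitrary, Step~2 proves (a).

\paragraph{Step 4: part (b).} Fix $r\in(p,\kappa)$. Lemma~\ref{lem:tail}(c) and $b_n=O(n^{-1/2})$ give
\begin{equation}\label{eq:poly}
P_{\theta,n}\big(|S_n-\Phi(\theta)|>y\big)\le C(\sqrt n\,y)^{-r}\qquad\text{for all }\theta\in\Theta,\ y>0 .
\end{equation}
Indeed, for $y\ge2b_n$ this follows from the lemma, and for $y<2b_n$ it is trivial once $C$ is large.

Take $\epsilon_n=K_n/(2\sqrt n)$ and $\rho_n=c_0\epsilon_n/4$, with $c_0$ from \eqref{eq:lower}. The first condition in \eqref{eq:two} follows from \eqref{eq:poly}. If $|\theta-\theta_0|>\epsilon_n$ and $|S_n-s_0|\le2\rho_n$, then \eqref{eq:lower} gives $|S_n-\Phi(\theta)|>c_0|\theta-\theta_0|/2$. Since $\pi$ is bounded,
\[
\Lambda_n\le C\int_{|u|>\epsilon_n}(\sqrt n\,|u|)^{-r}du=Cn^{-p/2}K_n^{p-r}=o(n^{-p/2}).
\]
Step~2 proves (b). \qed

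\section{Proof of Theorem~\ref{thm:jitter}}

Fix a draw that identifies $\theta_0$. Fix $\epsilon>0$, and choose $\rho$ as in Step~3 above. Let $U$ be uniform on $[-1,1]^k$ and independent of $S_n$. Let $\tilde P_{\theta,n}$ be the law of $S_n+h_nU$ under $\theta$, and let $\tilde M_n$ be its mixture under $\pi$. Put
\[
F_n(s)=\one\{|s-s_0|\le\rho\}\ \E\int_{\far{2\epsilon}}f_{\hat g}(\theta\mid s)\,d\theta .
\]
We have $\tilde P_{\theta_0,n}(|s-s_0|>\rho)\to0$. As in \eqref{eq:split}, it therefore suffices to show that $\tilde P_{\theta_0,n}F_n\to0$.

\paragraph{Step 1.} Let $n$ be so large that $b_n+h_n<\rho$. If $\theta\in\far\epsilon$ and $|S_n+h_nU-s_0|\le2\rho$, then $|S_n-\E_\theta S_n|>\rho$. Apply Lemma~\ref{lem:net} to the jittered joint law, and then Lemma~\ref{lem:tail}(b). This gives
\[
\tilde M_nF_n\le C(n^{-\kappa/2}+\lambda_{B_n})=o(h_n^p),
\]
because $\kappa>0$ and $h_n$ is at least both $1/\log n$ and $1/\log B_n$.

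\paragraph{Step 2.} The laws of $s+h_nU$ and $s_0+h_nU$ are within $k|s-s_0|/h_n$ in total variation. Fix $\eta\in(0,1)$. Since $\Phi$ is Lipschitz, Lemma~\ref{lem:tail}(a) shows that, uniformly over $|\theta-\theta_0|\le\eta h_n$, the distance from $\tilde P_{\theta,n}$ to the law of $s_0+h_nU$ is at most
\[
\frac{k\,\E_\theta|S_n-s_0|}{h_n}\le\frac{C(n^{-\beta_0}+b_n+\eta h_n)}{h_n}=C\eta+o(1).
\]
For all such $\theta$, the triangle inequality gives $\tilde P_{\theta_0,n}F_n\le\tilde P_{\theta,n}F_n+2C\eta+o(1)$. Average over these $\theta$ under $\pi$ and use \eqref{eq:mass}:
\[
\tilde P_{\theta_0,n}F_n\le C(\eta h_n)^{-p}\tilde M_nF_n+2C\eta+o(1).
\]
By Step~1, the upper limit is at most $2C\eta$. Let $\eta\to0$. \qed

\section{Proof of Corollary~\ref{cor}}

Every distribution $Q$ on $\Theta$ satisfies $W_1(Q,\delta_{\theta_0})\le\sqrt p\,\epsilon+\operatorname{diam}(\Theta)\,Q(\far\epsilon)$. Apply this to $\hat\Pi_n$ and to $\Pi_n^X$, take expectations, and let $n\to\infty$ and then $\epsilon\to0$. The second claim follows by the triangle inequality. \qed

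\section{Proofs for Section~\ref{sec:examples}}

In DGPs~1 and~2 the observations are iid $N(\mu(\theta),I)$, with $\mu$ analytic and injective. Hence $\psi_\theta(\omega)=\exp(\mathrm i\omega\cdot\mu(\theta)-\|\omega\|^2/2)$ and $D_{\mathrm{KL}}(P_{\theta_0,n}\|P_{\theta,n})=n\|\mu(\theta)-\mu(\theta_0)\|^2/2$, so all five assumptions hold.

Let $\Omega$ be any matrix whose rows include $\Omega_1,\ldots,\Omega_k$, and put $H(\theta)=\Omega\mu(\theta)$. The sketch is a function of the vectors $\Omega X_t=H(\theta)+\Omega\xi_t$. Therefore
\begin{equation}\label{eq:same}
H(\theta)=H(\theta')\quad\Longrightarrow\quad P^S_{\theta,n}=P^S_{\theta',n}\ \text{ for all }n .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:few}}

\paragraph{Step 1: geometry.} The map $\theta\mapsto(x,z)$ is inverse stereographic projection into the unit sphere, and $(x,z)\mapsto(x,z+2\|x\|^2)$ is a diffeomorphism of $\R^{p+1}$. So $\mu$ is an injective immersion. It maps $\{\|\theta\|<1\}$ onto the graph, over the open unit ball, of the convex function
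\[
\chi(x)=2\|x\|^2-\sqrt{1-\|x\|^2}.
\]
Note that $\chi(x)=2$ when $\|x\|=1$. Consider the convex body
\[
\mathcal K=\{(x,y):\|x\|\le1,\ \chi(x)\le y\le2\}.
\]
Write $\mu(\theta_0)=(x_0,y_0)$. Since $\|\theta_0\|>\sqrt3$, the corresponding $z_0$ lies in $(1/2,1)$. Then $\|x_0\|^2=1-z_0^2<1$, and
\[
y_0=\chi(x_0)+2z_0>\chi(x_0),\qquad y_0=2-z_0(2z_0-1)<2 .
\]
Thus $\mu(\theta_0)$ is an interior point of $\mathcal K$.

\paragraph{Step 2: a second parameter with the same sketch.} Form $\Omega\in\R^{p\times(p+1)}$ from the $k$ frequencies and $p-k$ further independent Gaussian rows. Since $D\mu(\theta_0)$ has rank $p$, the matrix $DH(\theta_0)=\Omega D\mu(\theta_0)$ is almost surely invertible. The kernel of $\Omega$ is then spanned by one vector $v$, which we choose with nonpositive last coordinate.

The ray from $\mu(\theta_0)$ in direction $v$ meets the boundary of $\mathcal K$ at a point $(x_1,y_1)$ with $y_1\le y_0<2$. This forces $\|x_1\|<1$ and $y_1=\chi(x_1)$. The point is therefore $\mu(\theta_1)$ for some $\theta_1$ with $\|\theta_1\|<1$, and $H(\theta_1)=H(\theta_0)$.

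The tangent plane at $\mu(\theta_1)$ supports $\mathcal K$, so it does not contain the interior point $\mu(\theta_0)$. Hence $v$ is not in the range of $D\mu(\theta_1)$, and $DH(\theta_1)$ is invertible.

\paragraph{Step 3: the posterior.} By the inverse function theorem, there are a cube $V=\{|\theta-\theta_0|\le\epsilon\}\subset\Theta$ and a diffeomorphism $\tau$ from $V$ onto a subset of $\Theta\setminus V$ such that $H\circ\tau=H$ and $|\det D\tau|\ge c_1>0$. Since $\pi$ is uniform, \eqref{eq:same} and a change of variables give
\[
J_n(\tau(V)\times A)\ge c_1J_n(V\times A)\qquad\text{for every Borel }A\subset\R^k .
\]
So $\Pi_n(\tau(V)\mid s)\ge c_1\Pi_n(V\mid s)$ for $M_n$-almost every $s$. This implies $\Pi_n(\far\epsilon\mid s)\ge c_1/(1+c_1)$. The laws $P_{\theta,n}$ are mutually absolutely continuous, so the bound holds almost surely at $s=\Sobs$. \qed

\subsection{Proof of Theorem~\ref{thm:exc}}

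Let $\Omega\in\R^{k\times(k+p)}$ have rows $\Omega_1,\ldots,\Omega_k$. When $\Omega=(I_k,0)$ we have $H=H_0$. In that case the map $(\theta,\theta')\mapsto H(\theta)-H(\theta')$ vanishes at $(\theta_1,\theta_2)$, and it is a submersion there because $k\le2p$.

Apply the implicit function theorem with $\Omega$ as a parameter. For every $\Omega$ in a neighborhood of $(I_k,0)$, the zero set contains a nonempty $(2p-k)$-dimensional manifold $\Gamma$ of pairs of distinct interior points, at both of which $DH$ is injective. This neighborhood has positive probability.

A tangent vector $(u,u')$ of $\Gamma$ satisfies $DH(\theta)u=DH(\theta')u'$, so $u=0$ if and only if $u'=0$. Both coordinate projections of $\Gamma$ are thus immersions. After shrinking $\Gamma$, both are bi-Lipschitz.

By \eqref{eq:same}, a procedure based on $\Sobs$ cannot be consistent at both members of a pair in $\Gamma$. So $\Gamma=\Gamma_1\cup\Gamma_2$, where the procedure is inconsistent at the $j$-th member of each pair in $\Gamma_j$. One $\Gamma_j$ is nonempty with Hausdorff dimension $2p-k$, and the same holds for its $j$-th projection. \qed

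\subsection{Proof of Theorem~\ref{thm:dep}}

Put $a_n=\sqrt{\gamma\log n}$. Since $\bar\zeta\sim N(0,1)$, both $\PP(Z=0)=\PP(\bar\zeta\ge a_n)$ and $\PP(Z<1)=\PP(\bar\zeta>a_n-1)$ are of the form $n^{-\gamma/2+o(1)}$. On $(0,1)$, the density of $Z$ is at most $n^{-\gamma/2+o(1)}$.

\paragraph{Step 1: the assumptions.} Because $\PP(Z<1)\to0$, Assumptions~\ref{as:model} and~\ref{as:analytic} hold with $P_\theta=N(\theta,I_p)$. Assumption~\ref{as:prior} is clear. Conditioning on $Z$ gives $D_{\mathrm{KL}}(P_{\theta_0,n}\|P_{\theta,n})\le n\|\theta-\theta_0\|^2/2$, which is Assumption~\ref{as:kl}.

For Assumption~\ref{as:dep}, the term at lag $0$ is bounded. The only other inputs that affect $X_t$ have $1-n\le u\le0$, and so they have lag $t-u<2n$. For these,
\[
|Z-Z^{\{u\}}|\le n^{-1/2}|\zeta_u-\zeta_u^*|\ \one\{\max(\bar\zeta,\bar\zeta^{\{u\}})>a_n-1\}.
\]
Gaussian variables have all moments, and $\gamma>\kappa$. H\"older's inequality therefore gives
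\[
\E|Z-Z^{\{u\}}|^q\le Cn^{-q/2-\kappa/2}=Cn^{-\beta q}.
\]
Thus $\|X_t-X_t^{\{u\}}\|_q\le Cn^{-\beta}\le C(t-u)^{-\beta}$, as required.

\paragraph{Step 2: sketches near $\Phi(0)$ come mostly from $Z=0$.} The point $\theta_0=0$ is regular, since the functions $\mathrm i\omega_je^{-\|\omega\|^2/2}$ are linearly independent. So \eqref{eq:lower} holds with probability one. Put $s_0=\Phi(0)$ and $t_n=n^{-1/2}\log n$, and let $\PP$ now include the draw $\theta\sim\pi$. Given $(\theta,Z)$, the observations are iid $N(Z\theta,I_p)$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\PP\big(|S_n-\Phi(Z\theta)|>t_n\mid\theta,Z\big)\le2ke^{-(\log n)^2/2}.
\end{equation}
Outside the event in \eqref{eq:hoef}, the inequality $|S_n-s_0|\le t_n$ implies $Z|\theta|\le2t_n/c_0$, by \eqref{eq:lower}.

The probability that $Z=1$ and $|\theta|\le2t_n/c_0$ is at most $Ct_n^p$. If $0<Z<1$ and $Z|\theta|\le2t_n/c_0$, then $\min(Z,|\theta|)\le C\sqrt{t_n}$. By the density bound and the independence of $Z$ and $\theta$, this has probability at most $n^{-\gamma/2+o(1)}\sqrt{t_n}$. Since $\gamma<p$, we conclude that
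\begin{equation}\label{eq:neg}
\PP(Z>0,\ |S_n-s_0|\le t_n)=o\big(\PP(Z=0)\big).
\end{equation}

\paragraph{Step 3: the posterior.} Given $Z=0$, the parameter has law $\pi$ and is independent of $S_n$, which has law $P^S_{0,n}$. This has two consequences. First, $M_n\ge\PP(Z=0)\,P^S_{0,n}$. Second, $\Pi_n(\cdot\mid s)$ is a mixture that gives weight $\PP(Z=0\mid S_n=s)$ to $\pi$, so
\[
\TV\big(\Pi_n(\cdot\mid s),\pi\big)\le\PP(Z>0\mid S_n=s)\qquad\text{for $M_n$-almost every }s .
\]
Combining the two,
\[
\E\TV\big(\Pi_n(\cdot\mid\Sobs),\pi\big)
\le P_{0,n}(|S_n-s_0|>t_n)+\frac{\PP(Z>0,\ |S_n-s_0|\le t_n)}{\PP(Z=0)} .
\]
The first term tends to zero by Hoeffding's inequality, as in \eqref{eq:hoef}. The second tends to zero by \eqref{eq:neg}. \qed

\end{document}
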